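\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\BB{\mathbb B}
\def\ZZ{\mathbb Z}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bc{\mathbf{c}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\DeclareMathOperator{\fw}{fw}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Binary Polynomial Optimization\\ Without an Elimination Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary polynomial optimization (BPO) asks for the maximum of a multilinear
polynomial over the binary vectors. Boros recently showed that variable
elimination solves BPO efficiently as long as each step creates a small union
closed family of monomials. To apply this result one must either know how to
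find a good elimination order, or assume that no admissible step leads to a
dead end.

We give two algorithms for which the existence of a good order is enough. The
first is strongly polynomial whenever a parameter that we call the frontier
width is bounded. This covers bounded $\beta$-hyperorder width, bounded
nest-set gap and bounded incidence mim-width, with no order or decomposition
in the input, and it covers hypergraphs on which every elimination order takes
exponential time. The second runs in quasi-polynomial time on every hypergraph
for which some elimination order makes the method of Boros polynomial.
\end{abstract}

\section{Introduction}\label{s-intro}

Let $\BB=\{0,1\}$ and $V=\{1,\dots,n\}$, where $n\geq 2$. A hypergraph
$\cH\subseteq 2^V$ and a vector $\bc\in\ZZ^\cH$ define the polynomial
\[
f(\bx)~=~\sum_{H\in\cH}c_H\prod_{v\in H}x_v,
\]
and \emph{binary polynomial optimization} (BPO) is the problem
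\begin{equation}\label{e-BPO}
\max_{\bx\in\BB^V}f(\bx).
\end{equation}
We write $m=|\cH|$ and $N=n+m$. The problem is NP-hard already for quadratic
polynomials, see the survey \cite{BH02}. We are interested in conditions on
$\cH$ that make it tractable for all $\bc$.

A classical approach is to eliminate the variables one after the other
\cite{HR68}. It is efficient for bounded tree-width \cite{CHJ90} and for
$\beta$-acyclic hypergraphs \cite{DD23}. Polynomial algorithms are also known
for logarithmic incidence tree-width \cite{CDD} and for bounded nest-set width
\cite{DK,Lan23}. In each of these cases a suitable order or decomposition can
be computed efficiently.

For more general width measures the algorithms start from a given order or
decomposition. This is so for Max-SAT and Max-CSP with bounded mim-width or
point-width \cite{CRZ,STV15}, for queries with negations and bounded
$\beta$-hyperorder width \cite{CCIS}, and for BPO with small projection-width
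\cite{DP} or valid-antichain width \cite{CC}. The complexity of computing or
approximating the fractional $\beta$-hyperorder width is left open in
\cite{CCIS}. Similarly, a bounded nest-set gap guarantees that a small
extended formulation exists, but the complexity of recognizing this property
is left open in \cite{DK}.

The work closest to ours is that of Boros \cite{Bor26}. Denote by $\cT^u$ the
family of all unions of members of $\cT$, including $\emptyset$, and for
$X\subseteq V$ put
$\cT(\cH,X)=\{H\setminus X\mid H\in\cH,~H\cap X\neq\emptyset\}$. Boros gives a
closed formula for the result of maximizing $f$ over the variables in $X$. Its
monomials belong to the \emph{projection}
\[
\{H\in\cH\mid H\cap X=\emptyset\}~\cup~\cT(\cH,X)^u .
\]
A nonempty set $X$ is a \emph{$(\tau,K)$-nest} if $|X|\leq\tau$ and
$|\cT(\cH,X)^u|\leq K$. A hypergraph is \emph{locally $(\tau,K)$-bounded} if
it has such a nest and, as long as vertices remain, the projection along
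\emph{every} such nest is again locally $(\tau,K)$-bounded. For constant
$\tau$ and polynomial $K$, his \textsc{Procedure SBVE} solves these instances
in strongly polynomial time \cite[Corollary 5]{Bor26}. He points out that no
efficient test is known for this condition, and that eliminating one nest can
spoil another. For several of the classes he treats, the nests are selected by
a rule designed for that class.

\subsection{Our Contributions}

We show that BPO can be solved without finding the order. Both of our
algorithms see only the polynomial, and a good order appears only in their
analysis.

Our main result concerns the \emph{frontier width} $\fw(\cH)$, which is
defined by ordering the incidences of $\cH$ rather than its vertices. We prove
in Theorem \ref{t-main} that if $\fw(\cH)\leq k$, then BPO is solvable with
\[
N^{O(k^3\log^2(2k))}
\]
elementary operations. Thus a single procedure handles bounded tree-width,
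bounded width, $\beta$-acyclic and circular interval hypergraphs, which are
treated separately in \cite{Bor26}. It also handles all hypergraphs of bounded
$\beta$-hyperorder width, nest-set gap or incidence mim-width. For these three
classes we know of no published polynomial algorithm that works from the
instance alone.

Our second result replaces ``every nest'' by ``some nest'' in the definition
of local boundedness. We prove in Theorem \ref{t-quasi} that if some sequence
of $(\tau,K)$-nests eliminates all variables, then BPO is solvable with
\[
n^{O(\tau\log n+\log^2 n\,\log(nK))}\,N^{O(1)}
\]
elementary operations. The algorithm does not need to know $\tau$ or $K$.

Section \ref{ss-beyond} shows that both results reach beyond the locally
bounded hypergraphs. Some graphs of tree-width $2$ already fail to be locally
bounded, and some hypergraphs of frontier width at most $2$ have no nest with
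$2^\tau K<2^{n/2}$.

The results have two limitations. The first algorithm does not test whether
$\fw(\cH)\leq k$, and if this fails, its output may not be optimal. The second
is correct on every input, but we do not know how to make it polynomial. In
particular, \textsc{Procedure SBVE} retains the better bound on locally
bounded hypergraphs of unbounded frontier width.

We borrow several ideas. The basic step of the first algorithm is a variant of
partition crossover \cite{TWC15}. Its analysis is a pursuit argument in the
style of \cite{ST93}, with the halving step familiar from tree-width
approximation \cite{RS95}. The combination of the minimax theorem with nets
goes back to \cite{AK92}, and its use with the dual VC-dimension follows
\cite{MY16}. The recursion of the second algorithm is adapted from
\cite{EH89}, and decision trees that pay only for zeros were studied, e.g., in
\cite{KLMY21}. We bound their depth using Gilmer's theorem on union closed
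families \cite{Gil22}.

\section{Frontiers of hypergraphs}\label{s-frontiers}

The \emph{incidence graph} $G$ of $\cH$ has the \emph{nodes} $V\cup\cH$, and a
\emph{link} $(v,H)$ whenever $v\in H$. The word \emph{vertex} always refers to
an element of $V$. We identify connected components with their node sets.

Consider an ordering $e_1,\dots,e_L$ of the links. At \emph{time}
$j\in\{0,\dots,L\}$ we call $e_1,\dots,e_j$ \emph{early} and the other links
\emph{late}. For $\cF\subseteq\cH$ let $G_j(\cF)$ be the graph formed by the
nodes $V\cup\cF$ and the early links between them. The \emph{frontier} of a
set $D\subseteq V\cup\cF$ is
\[
\partial_j(\cF,D)~=~\{v\in V\mid \text{some late link $(v,H)$ with $H\in\cF$
has an end in $D$}\}.
\]
Here one or both ends may be in $D$. Hence the frontier can only grow when
$\cF$ or $D$ grows.

\begin{definition}\label{d-fw}
The \emph{frontier width} $\fw(\cH)$ is the least integer $k\geq1$ for which
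the links have an ordering with the following property: for every time $j$,
every $\cF\subseteq\cH$ and every component $D$ of $G_j(\cF)$, the set
$\partial_j(\cF,D)$ is covered by at most $k$ members of $\cF$.
\end{definition}

By monotonicity, the same bound then holds for every set $D$ that is connected
in $G_j(\cF)$. The frontier of a single node is always covered by at most one
member of $\cF$.

A set $S$ is \emph{shattered} by a family if all subsets of $S$ are traces on
$S$ of its members. The \emph{VC-dimension} of the family is the largest size
of a shattered set. Its \emph{dual VC-dimension} is the largest $t$ such that,
for some $t$ members, all $2^t$ patterns of membership in them are realized by
points. We use the Sauer--Shelah lemma and the net theorem of Haussler and
Welzl in the following form.

\begin{theorem}[{\cite{HW87}, \cite[Chapter 10]{Mat02}}]\label{t-vc}
Consider a family of subsets of a finite set, of VC-dimension at most $d$,
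where $d\geq1$.
\begin{itemize}
\item[(i)] It has at most $(t+1)^d$ different traces on any $t$ points.
\item[(ii)] For every probability distribution on the points, some set of
$O(d)$ points meets all members of probability at least $1/2$. \qed
\end{itemize}
\end{theorem}

\subsection{Covering frontiers}

For the rest of Section \ref{s-frontiers} we assume $\fw(\cH)\leq k$ and fix
an ordering that shows this. We would like to cut off a component by giving
the value $1$ to its frontier. The hyperedges that cover the frontier cannot
be used directly for this, since they may contain zeros of the optimal
solution. We show that, after a few zeros are fixed, an intersection of a few
such covers avoids all zeros.

\begin{lemma}\label{l-vc}
The VC-dimension and the dual VC-dimension of $\cH$ are at most $6k$.
\end{lemma}

\begin{proof}
Let $S$ be a shattered set of size $t\geq4$. For every pair $a,b$ of its
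elements choose a hyperedge $H_{ab}$ with $H_{ab}\cap S=\{a,b\}$, and let
$\cF$ consist of these. The paths $a,H_{ab},b$ form a subdivision
$\Gamma\subseteq G$ of the complete graph with branch nodes $S$. Let $j$ be
the first time at which a component $D$ of the early links of $\Gamma$
contains at least $t/3$ branch nodes. Since a link merges at most two
components, $D$ contains fewer than $2t/3$ of them. For $a\in S\cap D$ and
$b\in S\setminus D$, the path $a,H_{ab},b$ leaves $D$ by a late link, so $a$
or $b$ is in $\partial_j(\cF,D)$. This frontier therefore contains $S\cap D$
or $S\setminus D$, and so at least $t/3$ elements of $S$. A member of $\cF$
covers only two of them, which gives $t\leq 6k$.

For the dual dimension, let $\cF=\{H_1,\dots,H_t\}$ with $t\geq4$ realize all
patterns, and let $v_{ab}$ be a vertex that lies in $H_a$, in $H_b$, and in no
other member of $\cF$. The paths $H_a,v_{ab},H_b$ again form a subdivided
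complete graph, and we choose $j$ and $D$ in the same way. If $H_a\in D$ and
$H_b\notin D$, then $v_{ab}\in\partial_j(\cF,D)$, so a cover of this frontier
uses $H_a$ or $H_b$. Thus it uses all members of $\cF$ inside $D$ or all
members outside, and $t\leq 3k$.
\end{proof}

We call a union of at most $k$ hyperedges a \emph{$k$-union}.

\begin{lemma}\label{l-helly}
There are positive integers $p=O(k^2\log(2k))$ and $q=O(k\log(2k))$, depending
only on $k$, such that for every $O\subseteq V$ and every nonempty family
$\cA$ of $k$-unions one of the following holds.
\begin{itemize}
\item[(i)] Some $R\subseteq O$ with $|R|\leq p$ meets all members of $\cA$.
\item[(ii)] There are $A_1,\dots,A_q\in\cA$, not necessarily distinct, with
$A_1\cap\dots\cap A_q\cap O=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{l-vc} and Theorem \ref{t-vc}(i), the $k$-unions have at most
$((t+1)^{6k}+1)^k$ traces on $t$ vertices. Comparing this with $2^t$ shows
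that $\cA$ has VC-dimension $O(k^2\log(2k))$. Any $t$ members of $\cA$ are
built from at most $kt$ hyperedges. By the same two results, applied to the
dual of $\cH$, the vertices show at most $(kt+1)^{6k}$ patterns of membership
in these hyperedges. Hence $\cA$ has dual VC-dimension $O(k\log(2k))$.

If $O=\emptyset$, then (ii) holds. Otherwise we apply the minimax theorem to
the incidence matrix of $O$ and $\cA$. One possibility is a distribution on
$O$ under which every $A\in\cA$ has probability at least $1/2$, and then
Theorem \ref{t-vc}(ii) gives (i). The other is a distribution on $\cA$ under
which $\{A\in\cA\mid z\notin A\}$ has probability at least $1/2$ for every
$z\in O$. The VC-dimension of these subsets of $\cA$ is at most the dual
VC-dimension of $\cA$, and Theorem \ref{t-vc}(ii) gives (ii).
\end{proof}

We fix such $p$ and $q$, and set $s=pq$. A \emph{core} is an intersection of
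$q$ sets, each of which is a $k$-union. There are at most $(m+1)^{kq}$ cores,
and $\emptyset$ is one of them. For $R\subseteq V$ let
\[
\cH_R~=~\{H\in\cH\mid H\cap R=\emptyset\}
\]
be the family of monomials that survive when the variables in $R$ are set to
$0$.

\begin{lemma}\label{l-core}
For every time $j$ and all $O,W\subseteq V$ there are a set $Q\subseteq O$
with $|Q|\leq s$ and a core $U$ with $U\cap O=\emptyset$ such that
\[
\partial_j(\cH_Q,E)~\subseteq~U
\]
for every component $E$ of $G_j(\cH_Q)$ with $|E\cap W|>|W|/2$.
\end{lemma}

\begin{proof}
Call a component \emph{heavy} if it contains more than half of $W$. If
$G_j(\cH_R)$ has no heavy component for some $R\subseteq O$ with $|R|\leq p$,
then take $Q=R$ and $U=\emptyset$.

Otherwise, for each such $R$ the graph $G_j(\cH_R)$ has a unique heavy
component $E(R)$. Choose a union $A(R)$ of at most $k$ members of $\cH_R$ that
contains $\partial_j(\cH_R,E(R))$. Since $A(R)\cap R=\emptyset$, alternative
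(i) of Lemma \ref{l-helly} fails for the family of all sets $A(R)$. So there
are $R_1,\dots,R_q$ such that the core $U=A(R_1)\cap\dots\cap A(R_q)$ avoids
$O$. Put $Q=R_1\cup\dots\cup R_q$, and let $E$ be a heavy component of
$G_j(\cH_Q)$. For each $i$ we have $\cH_Q\subseteq\cH_{R_i}$, so $E$ lies in a
component of $G_j(\cH_{R_i})$, which must be $E(R_i)$. Consequently
\[
\partial_j(\cH_Q,E)~\subseteq~\partial_j(\cH_{R_i},E(R_i))~\subseteq~A(R_i)
\qquad\text{for } i=1,\dots,q. \qedhere
\]
\end{proof}

\subsection{Algorithmic Consequences}

A \emph{partial assignment} is a pair $\rho=(R,U)$ of disjoint subsets of $V$.
A binary vector \emph{extends} $\rho$ if it is $0$ on $R$ and $1$ on $U$. The
\emph{residual graph} of $\rho$ is the subgraph of $G$ induced by
$(V\setminus(R\cup U))\cup\cH_R$. Those of its components that contain a
vertex are the \emph{parts} of $\rho$. On the vectors that extend $\rho$, the
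function $f$ is a constant plus one polynomial for each part, depending only
on the variables of that part.

Let $\cL$ be the list of all partial assignments $(R,U)$ in which
\[
|R|~\leq~4s+2k+3
\]
and $U$ is a core with at most one further vertex added. This list is built
from $\cH$ and $k$ alone, and
\begin{equation}\label{e-size}
|\cL|~\leq~(n+1)^{4s+2k+4}(m+1)^{kq}~=~N^{O(k^3\log^2(2k))}.
\end{equation}
We write $\by\succ\bx$ if $f(\by)>f(\bx)$, or if $f(\by)=f(\bx)$ and $\by$ is
lexicographically larger than $\bx$. The following procedure keeps one vector
extending each member of $\cL$, and lets these vectors copy parts from one
another.

\bigskip

\noindent\textsc{Procedure RPA} (Recombination of Partial Assignments)
\begin{description}
\item[Input:] A hypergraph $\cH\subseteq2^V$, a vector $\bc\in\ZZ^\cH$, and an
integer $k\geq1$.
\item[Initialize:] For each $\rho=(R,U)\in\cL$ let $\bx^\rho$ be $0$ on $R$
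and $1$ elsewhere.
\item[Repeat] the following \emph{sweep} $n|\cL|+1$ times. For all
$\rho,\sigma\in\cL$ and all parts $C$ of $\rho$, in any order:
\begin{description}
\item[Step 1:] Let $\by$ agree with $\bx^\sigma$ on $C\cap V$ and with
$\bx^\rho$ elsewhere.
\item[Step 2:] If $\by\succ\bx^\rho$, then replace $\bx^\rho$ by $\by$.
\end{description}
\item[Output:] $\bx^{(\emptyset,\emptyset)}$.
\end{description}

For the analysis, let $\bx^*$ be the largest binary vector with respect to
$\succ$, and let $O=\{v\in V\mid x^*_v=0\}$. We call $\rho\in\cL$ \emph{true}
if $\bx^*$ extends it. At any moment, a part $C$ of a true $\rho$ is
\emph{settled} if $\bx^\rho$ and $\bx^*$ agree on its vertices, and
\emph{open} otherwise. These two terms always refer to the pair $(\rho,C)$.

\begin{lemma}\label{l-escape}
A settled part remains settled. Furthermore, there is a sweep during which the
open parts do not change and have the following properties.
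\begin{itemize}
\item[(a)] If $C$ is an open part, then every true $\sigma\in\cL$ has an open
part that shares a vertex with $C$.
\item[(b)] Every open part has at least two vertices, and at least one vertex
in $O$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $C$ be a part of a true $\rho$, and let $\bx$ extend $\rho$ and differ
from $\bx^*$ somewhere in $C$. Exchange the coordinates in $C$ between $\bx$
and $\bx^*$, turning $\bx$ into $\by$ and $\bx^*$ into $\bz$. Then
$f(\by)-f(\bx)=f(\bx^*)-f(\bz)$ and $\by-\bx=\bx^*-\bz$. Thus
$\bx^*\succ\bz$ implies $\by\succ\bx$. It follows that Step 2 never gives up
the values of $\bx^*$ on $C$, and always adopts them when Step 1 offers them.

There are at most $n|\cL|$ pairs $(\rho,C)$, so in some sweep no part becomes
settled. Let $C$ be an open part of $\rho$ in that sweep, and let $\sigma$ be
true. When $\rho$, $\sigma$ and $C$ are processed, $\bx^\sigma$ must differ
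from $\bx^*$ at some vertex of $C$. This vertex is not fixed by $\sigma$, so
it lies in an open part of $\sigma$. This proves (a).

A part that avoids $O$ is settled from the start. Hence an open part contains
some $z\in O$, and by (a) with $\sigma=(\{z\},\emptyset)$ it contains another
vertex.
\end{proof}

From now on, open parts are those of this sweep. We say that time $j$ is
\emph{reached} if there is a true $(Q,U)\in\cL$, where $|Q|\leq s$ and $U$ is
a core, having an open part all of whose links are early at time $j$. The next
lemma is the central step. It is easy to go back one unit of time by fixing
one more variable, and the task is to restore the bounds on $Q$ and $U$
afterwards.

\begin{lemma}\label{l-step}
Let $0\leq j<L$. If time $j+1$ is reached, then so is time $j$.
\end{lemma}

\begin{proof}
Take a partial assignment and an open part $C$ showing that $j+1$ is reached.
Let $v$ be the vertex of the link $e_{j+1}$, and fix also $x_v=x_v^*$. This
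gives a true $(R_0,U_0)\in\cL$ with $|R_0|\leq s+1$. By Lemma
\ref{l-escape}(a) it has an open part $C_0$ that meets $C$. Fixing variables
only removes nodes from the residual graph, so $C_0\subseteq C\setminus\{v\}$.
Therefore all links within $C_0$ are early at time $j$. In the rest of the
proof, early and late refer to time $j$.

For $R\subseteq O$ with $|R|\leq 3s+2k+2$, the pair
$\rho_R=(R_0\cup R,U_0)$ is a true member of $\cL$. A part of $\rho_R$ that
meets $C_0$ is contained in $C_0$, and hence lies within one component of
$G_j(\cH_R)$. Call a component $D$ of $G_j(\cH_R)$ \emph{$R$-occupied} if
$C_0\cap D$ contains an open part of $\rho_R$. The component of $G_j(\cH)$
that contains $C_0$ is $\emptyset$-occupied. For any two such sets $R$ and
$R'$, Lemma \ref{l-escape}(a) gives:
\begin{equation}\label{e-move}
\text{every $R$-occupied component meets an $R'$-occupied component.}
\end{equation}

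Choose a set $R\subseteq O$ with
\begin{equation}\label{e-budget}
|R|~\leq~2s+2k+1
\end{equation}
and an $R$-occupied component $D$, so that $|D|$ is as small as possible. By
Lemma \ref{l-escape}(b) there is a vertex $z\in D\cap O$. Put
$W=R\cup\{z\}$, and let $Q$ and $U$ be given by Lemma \ref{l-core} for $j$,
$O$ and $W$. The set $R'=W\cup Q\subseteq O$ has at most $3s+2k+2$ elements,
so by \eqref{e-move} some $R'$-occupied component $D'$ meets $D$. Since
$R\subseteq R'$, we have $D'\subseteq D$. The vertex $z$ is isolated in
$G_j(\cH_{R'})$, while $D'$ has at least two vertices. Thus $z\notin D'$, and
$|D'|<|D|$. Let $E$ be the component of $G_j(\cH_Q)$ that contains $D'$.

We claim that $|E\cap W|>|W|/2$. Suppose not. Then the set
$R_1=Q\cup(E\cap W)$ has at most $2s+k+1$ elements. Let $\cN$ be the family of
hyperedges of $\cH$ that are outside $D'$ and are joined to $D'$ by an early
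link. Each of them meets $R'$, because $D'$ is a component of
$G_j(\cH_{R'})$. Choose an inclusion-minimal set $P\subseteq R'\setminus R_1$
such that $R''=R_1\cup P$ meets all members of $\cN$.

By minimality, for each $u\in P$ there is an $H_u\in\cN$ with
$H_u\cap R''=\{u\}$. This hyperedge avoids $Q$ and has an early link to
$D'\subseteq E$, so $H_u\in E$. On the other hand
$u\in R'\setminus R_1\subseteq W\setminus E$. Hence the link $(u,H_u)$ is
late. Now put
\[
\widetilde D~=~D'\cup\{H_u\mid u\in P\}
\qquad\text{and}\qquad
\cF~=~\widetilde D\cap\cH .
\]
The set $\widetilde D$ is connected in $G_j(\cF)$, and
$P\subseteq\partial_j(\cF,\widetilde D)$. The hyperedges in $D'$ avoid $P$,
and each $H_u$ contains only one element of $P$. So Definition \ref{d-fw}
gives $|P|\leq k$, and $R''$ satisfies the bound \eqref{e-budget}.

Since $R''\subseteq R'$, the set $D'$ is connected in $G_j(\cH_{R''})$. Every
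early link of $G$ that leaves $D'$ ends in a member of $\cN$, and no such
member belongs to $\cH_{R''}$. Thus $D'$ is a component of $G_j(\cH_{R''})$,
and by \eqref{e-move} it is $R''$-occupied. This contradicts the choice of
$D$, and proves the claim.

Lemma \ref{l-core} now gives $\partial_j(\cH_Q,E)\subseteq U$. The pair
$(Q,U)$ is a true member of $\cL$. If a link of its residual graph has an end
in $E$, then it is early, because its hyperedge is in $\cH_Q$ and its vertex
is not in $U$. So both of its ends are in $E$. Consequently, a part of $(Q,U)$
that meets $E$ lies within $E$ and has only early links. Since $E$ contains an
open part of $\rho_{R'}$, Lemma \ref{l-escape}(a) shows that some such part of
$(Q,U)$ is open. Hence time $j$ is reached.
\end{proof}

\begin{theorem}\label{t-main}
If $\fw(\cH)\leq k$, then \textsc{Procedure RPA} returns an optimal solution
of \eqref{e-BPO}, using $N^{O(k^3\log^2(2k))}$ elementary operations.
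Consequently, BPO is solvable in strongly polynomial time for hypergraphs of
bounded frontier width, with no ordering given in the input.
\end{theorem}

\begin{proof}
If $(\emptyset,\emptyset)$ had an open part, then time $L$ would be reached,
and by Lemma \ref{l-step} so would time $0$. This is impossible, since an open
part contains a link by Lemma \ref{l-escape}(b), and no link is early at time
$0$. Thus all parts of $(\emptyset,\emptyset)$ are settled, and the output is
$\bx^*$.

Steps 1 and 2 are executed $O(n^2|\cL|^3)$ times, so the operation count
follows from \eqref{e-size}. The coefficients are used only to evaluate $f$ at
binary vectors and to compare the values. All numbers therefore have
polynomial size.
\end{proof}

\section{Nest sequences}\label{s-nests}

In this section we make no assumption on the frontier width. For an ordered
partition $X_1,\dots,X_r$ of $V$ into nonempty sets, write
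$V_j=X_1\cup\dots\cup X_j$, with $V_0=\emptyset$. Put $\cH^{(1)}=\cH$ and
\[
\cT_j=\cT(\cH^{(j)},X_j),\qquad
\cH^{(j+1)}=\{H\in\cH^{(j)}\mid H\cap X_j=\emptyset\}\cup\cT_j^u .
\]

\begin{definition}
The partition is a \emph{$(\tau,K)$-nest sequence} of $\cH$ if
$|X_j|\leq\tau$ and $|\cT_j^u|\leq K$ for $j=1,\dots,r$.
\end{definition}

Every locally $(\tau,K)$-bounded hypergraph has such a sequence. We first
express this condition in terms of the original hyperedges. Call a nonempty
family $\cF\subseteq\cH$ \emph{$j$-connected} if all of its members meet $V_j$
and the relation of sharing a vertex of $V_j$ connects $\cF$.

\begin{lemma}\label{l-trace}
For every ordered partition and every $j$-connected family $\cF$, the set
$(\bigcup\cF)\setminus V_j$ belongs both to $\cH^{(j+1)}$ and to
$\cT_1^u\cup\dots\cup\cT_j^u$.
\end{lemma}

\begin{proof}
We use induction on $j$. There is no $0$-connected family. If $\bigcup\cF$
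avoids $X_j$, then $\cF$ is $(j-1)$-connected, and the $j$th projection leaves
the set $(\bigcup\cF)\setminus V_{j-1}$ unchanged.

Otherwise, split $\cF$ into the classes connected by sharing vertices of
$V_{j-1}$. A class $\cF'$ is either $(j-1)$-connected or a single hyperedge
that avoids $V_{j-1}$. In both cases
$(\bigcup\cF')\setminus V_{j-1}\in\cH^{(j)}$. This set meets $X_j$: by
assumption if there is one class, and by $j$-connectedness if there are
several. Hence $(\bigcup\cF')\setminus V_j\in\cT_j$ for every class, and the
union of these sets is in $\cT_j^u\subseteq\cH^{(j+1)}$.
\end{proof}

\subsection{Branching with few zeros}

A node set $C\subseteq V\cup\cH$ represents the polynomial
\[
f_C(\bx)~=~\sum_{H\in C\cap\cH}c_H\prod_{v\in H\cap C}x_v .
\]
For a vertex $v\in C$, the substitutions $x_v=1$ and $x_v=0$ lead to the node
sets
\[
C_v^1=C\setminus\{v\}
\qquad\text{and}\qquad
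C_v^0=C_v^1\setminus\{H\in\cH\mid v\in H\}.
\]
Connectivity of a node set now refers to the subgraph of $G$ that it induces.
We define the \emph{depth} $\delta(C)$ recursively. It is $0$ if $C$ has no
vertex. Otherwise, if $C$ is disconnected, it is the largest depth of a
component, and if $C$ is connected, then
\[
\delta(C)~=~\min_{v\in C\cap V}~\max\{1+\delta(C_v^0),~\delta(C_v^1)\}.
\]

\begin{lemma}\label{l-monotone}
If $C'\subseteq C$, then $\delta(C')\leq\delta(C)$. Furthermore, for every
node set $C$ and every vertex $v\in C$ we have
\begin{equation}\label{e-branch}
\delta(C)~\leq~\max\{1+\delta(C_v^0),~\delta(C_v^1)\}.
\end{equation}
\end{lemma}

\begin{proof}
We prove the first claim by induction on $|C|$, and may assume that $C'$ is
connected and has a vertex. If $C$ is disconnected, then $C'$ lies in one of
its components. Otherwise, let $v$ attain the minimum that defines
$\delta(C)$. If $v\notin C'$, then $C'\subseteq C_v^1$. If $v\in C'$, then
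$(C')_v^0\subseteq C_v^0$ and $(C')_v^1\subseteq C_v^1$. In each case the
induction hypothesis gives the claim. Applying the last two cases to each
component $C'$ of $C$, with an arbitrary vertex $v$, gives \eqref{e-branch}.
\end{proof}

\begin{theorem}[\cite{Gil22}]\label{t-gilmer}
If a finite union closed family has a nonempty member, then some element
belongs to at least one percent of its members. \qed
\end{theorem}

\begin{theorem}\label{t-depth}
If $\cH$ has a $(\tau,K)$-nest sequence, then
\[
\delta(V\cup\cH)~=~O\big(\tau\log n+\log^2n\,\log(nK)\big).
\]
\end{theorem}

\begin{proof}
Let $\Delta(\nu)$ be the largest depth of a node set with at most $\nu$
vertices. Since $\Delta(1)\leq1$, it suffices to prove for $\nu\geq2$ that
\begin{equation}\label{e-halving}
\Delta(\nu)~\leq~\Delta(\lfloor\nu/2\rfloor)+\tau+O(\log n\,\log(nK)).
\end{equation}
Call a node set \emph{large} if it is connected and has more than $\nu/2$
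vertices. Let $C$ have at most $\nu$ vertices. We describe a decision tree
that starts from $C$, replaces the current set by its two substitutions at
each branching, and ends in sets with no large subset. Each of its paths
assigns at most $\tau+O(\log n\,\log(nK))$ zeros. Applying \eqref{e-branch}
along this tree then gives \eqref{e-halving}.

For $1\leq j\leq r$, let $\cU_j(C)$ be the family of the sets
\[
T(B)~=~\{v\in (C\cap V)\setminus V_j\mid v\in H\text{ for some }H\in B\cap\cH\},
\]
where $B$ ranges over the large subsets of $C$ with $B\cap V\subseteq V_j$.
Such a $B$ has at least two vertices, and $B\cap\cH$ is $j$-connected. By
Lemma \ref{l-trace}, each $T(B)$ is the trace on $C$ of a member of
$\cT_1^u\cup\dots\cup\cT_j^u$, so $|\cU_j(C)|\leq nK$. Any two large subsets
of $C$ share a vertex, so their union is large, and $\cU_j(C)$ is union
closed. For a vertex $v\in C\setminus V_j$, the definitions give
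\begin{align*}
\cU_j(C_v^0)&~=~\{T\in\cU_j(C)\mid v\notin T\},\\
\cU_j(C_v^1)&~=~\{T\setminus\{v\}\mid T\in\cU_j(C)\}.
\end{align*}
To \emph{test} the index $j$, we branch on a vertex provided by Theorem
\ref{t-gilmer}, and repeat this as long as the family $\cU_j$ of the current
set has a nonempty member. A zero multiplies the size of the family by at most
$0.99$, and a one does not increase it. So the test ends after $O(\log(nK))$
zeros, and the family is then $\emptyset$ or $\{\emptyset\}$. Accordingly, the
current set satisfies one of the following.
\begin{itemize}
\item[$(A_j)$] No large subset has all of its vertices in $V_j$.
\item[$(B_j)$] Every large subset has all of its vertices in $V_j$.
\end{itemize}
Indeed, if the family is $\{\emptyset\}$, take a maximal large subset $B$ with
$B\cap V\subseteq V_j$. By maximality, a neighbor of $B$ in the current set
could only be a vertex outside $V_j$, and $T(B)=\emptyset$ excludes this. Thus
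$B$ is a component, and it contains every large subset.

Both properties are inherited by subsets, so further branching preserves them.
Also, $(A_0)$ and $(B_r)$ hold from the start. By binary search, $O(\log n)$
tests lead to a set that satisfies $(A_{j-1})$ and $(B_j)$ for some $j$. We
finish by branching on the at most $\tau$ remaining vertices of $X_j$. A large
subset of a resulting set would have all of its vertices in
$V_j\setminus X_j=V_{j-1}$, contrary to $(A_{j-1})$.
\end{proof}

\subsection{Algorithmic Consequences}

The above tree depends on the nest sequence. By Lemma \ref{l-monotone},
however, fixing a variable at $1$ never increases the depth. So we may branch
on any variable for which the value $0$ leads to an easier problem.

\bigskip

\noindent\textsc{Procedure Probe}$(C,d)$
\begin{description}
\item[Input:] A node set $C$ and an integer $d\geq0$.
\item[Step 1:] If $C$ has no vertex, return the empty vector.
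\item[Step 2:] If $C$ is disconnected, call \textsc{Probe}$(C',d)$ for each
component $C'$. Fail if one of these calls fails, and otherwise return the
concatenation of their results.
\item[Step 3:] If $d=0$, fail. Otherwise call \textsc{Probe}$(C_v^0,d-1)$ for
the vertices $v\in C$ until a call succeeds. Fail if none does.
\item[Step 4:] For this $v$ call \textsc{Probe}$(C_v^1,d)$, and fail if that
call fails. Otherwise extend the two results by $x_v=0$ and $x_v=1$,
respectively, and return one with the larger value of $f_C$.
\end{description}

\begin{lemma}\label{l-probe}
\textsc{Probe}$(C,d)$ succeeds if and only if $\delta(C)\leq d$, and then it
returns a maximizer of $f_C$. It uses $n^{2d}N^{O(1)}$ elementary operations.
\end{lemma}

\begin{proof}
By induction on $|C|$, a successful call returns a maximizer and shows
$\delta(C)\leq d$. For the converse, again by induction, only a connected set
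$C$ with a vertex needs attention. If $\delta(C)\leq d$, then $d\geq1$ and
Step 3 succeeds for some vertex. Whichever vertex is found,
$\delta(C_v^1)\leq d$ holds by Lemma \ref{l-monotone}, so Step 4 succeeds.

Consider a call together with its descendants that have the same parameter
$d$. Since the components in Step 2 are disjoint, each vertex is removed in
Step 4 of at most one of these calls. We may stop all of them at the first
failure, so at most $n$ of them reach Step 3. Together they use $N^{O(1)}$
operations and make at most $n^2$ calls with parameter $d-1$. The bound
follows.
\end{proof}

\begin{theorem}\label{t-quasi}
Calling \textsc{Probe}$(V\cup\cH,d)$ for $d=1,2,\dots$ until the first success
solves \eqref{e-BPO}. If $\cH$ has a $(\tau,K)$-nest sequence, then this takes
\[
n^{O(\tau\log n+\log^2 n\,\log(nK))}\,N^{O(1)}
\]
elementary operations. For $\tau=O(\log n)$ and $K=n^{O(1)}$ the bound is
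$2^{O(\log^4n)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Combine Theorem \ref{t-depth} and Lemma \ref{l-probe}.
\end{proof}

\section{Applications}

We now bound the frontier width for several classes of hypergraphs. The orders
used below are needed only in the proofs.

\subsection{Bounded $\beta$-hyperorder width}

Let $v_1,\dots,v_n$ be an order of $V$ and let $\cF\subseteq\cH$. Consider the
members of $\cF$ that are connected to $v_i$ in the subgraph of $G$ induced by
$\{v_1,\dots,v_i\}\cup\cF$, and let $B_i(\cF)$ be the trace of their union on
$\{v_i,\dots,v_n\}$. This is the neighborhood of $v_i$ at the moment of its
elimination from $\cF$. The \emph{$\beta$-hyperorder width} \cite{CCIS} is the
least $k$ such that, for some order, every $B_i(\cF)$ is covered by at most
$k$ members of $\cF$.

\begin{theorem}\label{t-how}
A hypergraph of $\beta$-hyperorder width at most $k$, where $k\geq 1$, has
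frontier width at most $k$. Consequently, \textsc{Procedure RPA} solves BPO in
strongly polynomial time when the $\beta$-hyperorder width is bounded.
\end{theorem}

\begin{proof}
List first the links at $v_1$, then those at $v_2$, and so on. Let $D$ be a
component of $G_j(\cF)$ with more than one node, and let $v_i$ be its last
vertex. Since $v_i$ has an early link, all links at $v_1,\dots,v_{i-1}$ are
early. So a late link $(v,H)$ with $H\in\cF$ and an end in $D$ has
$v\in\{v_i,\dots,v_n\}$, and either $H\in D$ or $v=v_i$. In both cases
$v\in B_i(\cF)$. Thus $\partial_j(\cF,D)\subseteq B_i(\cF)$, and Theorem
\ref{t-main} applies.
\end{proof}

This includes three classes considered in \cite{Bor26}. The \emph{width} of
$\cH$ is the largest size of an antichain in it. Its \emph{tree-width} is that
of the graph joining two vertices when they share a hyperedge. It is
\emph{circular interval} if its hyperedges are arcs of a cyclic order of $V$.

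\begin{corollary}
The frontier width is at most $\omega$ for hypergraphs of width
$\omega\geq1$, at most $t+1$ for hypergraphs of tree-width $t$, and at most
$3$ for circular interval hypergraphs.
\end{corollary}

\begin{proof}
We bound the $\beta$-hyperorder width. In the first case any order works,
since the at most $\omega$ maximal members of $\cF$ cover $\bigcup\cF$. In the
second, take a perfect elimination order of a chordal supergraph with cliques
of size at most $t+1$. Every vertex of $B_i(\cF)\setminus\{v_i\}$ is joined to
$v_i$ by a path whose inner vertices precede $v_i$. It is therefore a later
neighbor of $v_i$ in that supergraph, and $|B_i(\cF)|\leq t+1$. In the third,
number the vertices along the cycle. An arc that meets $\{v_1,\dots,v_i\}$
intersects the sequence $v_{i+1},\dots,v_n$ in an initial and a final segment,
either of which may be empty. The longest segment of each kind and one arc
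through $v_i$ account for all of $B_i(\cF)$.
\end{proof}

\subsection{Bounded nest-set gap}

An ordered partition $X_1,\dots,X_r$ of $V$ is a \emph{nest-set order}
\cite{Lan23} if, for each $j$, the sets $H\setminus V_j$ with $H\in\cH$ and
$H\cap X_j\neq\emptyset$ form a chain. Its \emph{gap} \cite{DK} is the largest
value of $|X_j\setminus H|$ over these $j$ and $H$. A hypergraph of nest-set
width $w$ has such an order with all $|X_j|\leq w$, and so with gap at most
$w-1$. The case $w=1$ is that of $\beta$-acyclic hypergraphs.

\begin{theorem}
If $\cH$ has a nest-set order of gap $g$, then $\fw(\cH)\leq g+2$.
Consequently, \textsc{Procedure RPA} solves BPO in strongly polynomial time
when the nest-set gap is bounded.
\end{theorem}

\begin{proof}
List the vertices of $X_1$, then those of $X_2$, and so on. The partition is
also a nest-set order of every $\cF\subseteq\cH$. Since a chain is closed
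under unions, induction shows that each nonempty member of the projection
$\cF^{(j+1)}$ has the form $H\setminus V_j$ with $H\in\cF$.

Let $v_i\in X_j$ and $B_i(\cF)\neq\emptyset$. The hyperedges that define
$B_i(\cF)$ form a $j$-connected family. By Lemma \ref{l-trace}, applied to the
hypergraph $\cF$, one member of $\cF$ covers $B_i(\cF)\setminus V_j$. The rest
of $B_i(\cF)$ lies in $X_j$. A member through $v_i$ covers all but at most $g$
of these vertices, and at most $g$ further members cover the others. The claim
follows by Theorem \ref{t-how}.
\end{proof}

\subsection{Bounded incidence mim-width}

Consider a rooted binary tree whose leaves are the nodes of $G$, and let $S_t$
be the set of leaves below a tree node $t$. The graph $G$ has \emph{mim-width}
at most $k$ if the tree can be chosen so that, for every $t$, the graph formed
by the links leaving $S_t$ has no induced matching of size $k+1$, see
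\cite{STV15}. The incidence graphs of $\beta$-acyclic hypergraphs have
unbounded mim-width \cite{BCM15}, so the next theorem does not imply the
previous ones.

\begin{theorem}
If $G$ has mim-width at most $k$, where $k\geq1$, then $\fw(\cH)\leq2k$.
Consequently, \textsc{Procedure RPA} solves BPO in strongly polynomial time
when the incidence mim-width is bounded.
\end{theorem}

\begin{proof}
Fix $\cF\subseteq\cH$. For a tree node $t$, consider the links $(v,H)$ with
$H\in\cF$ that have exactly one end in $S_t$, and let $Z_t$ be the set of
their vertices. Take a minimal subfamily of $\cF$ to which every vertex of
$Z_t$ is joined by such a link. Each of its members is joined in this way to a
vertex that is not so joined to any other member. These links form an induced
matching among the links leaving $S_t$. Hence $Z_t$ is covered by at most $k$
members of $\cF$.

Now visit the inner tree nodes, children before parents, and at each of them
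list the links between the leaf sets of its two children. Let $D$ be a
component of $G_j(\cF)$ with more than one node. Let $t$ be the lowest tree
node with $D\subseteq S_t$, and let $a$ and $b$ be its children. Some link
between $S_a$ and $S_b$ is early, so all links within $S_a$ and within $S_b$
are early. Therefore $\partial_j(\cF,D)\subseteq Z_a\cup Z_b$.
\end{proof}

\subsection{Beyond locally bounded hypergraphs}\label{ss-beyond}

Our first example shows that having a nest sequence is a much weaker
requirement than local boundedness, in which every choice of nests has to
succeed.

\begin{theorem}\label{t-deadend}
For all $\tau\geq1$ and $K\geq4^{\tau+2}$ there is a graph of tree-width $2$
that has a $(1,4)$-nest sequence and is not locally $(\tau,K)$-bounded.
\end{theorem}

\begin{proof}
Let $h$ be the integer with $4^h\leq K<4^{h+1}$, so that $h\geq\tau+2$. Take
three hub vertices, and for each pair of hubs take $h$ vertices adjacent to
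exactly those two. Eliminating the vertices one by one, with the hubs last,
gives a $(1,4)$-nest sequence and shows that the tree-width is $2$.

On the other hand, the hubs are pairwise nonadjacent and have degree $2h$, so
they can be eliminated first as $(\tau,K)$-nests. The resulting projection
contains all pairs of the remaining $3h$ vertices. Eliminating any nonempty
set of at most $\tau$ of them gives at least $2^{3h-\tau}\geq4^{h+1}>K$
unions.
\end{proof}

In the second example no choice of nests helps.

\begin{theorem}\label{t-nonest}
For every even $n\geq4$ there is a hypergraph with $n$ vertices, $n$
hyperedges and frontier width at most $2$, in which every $(\tau,K)$-nest
satisfies $2^\tau K\geq2^{n/2}$.
\end{theorem}

\begin{proof}
Split $V$ into two halves $A$ and $B$, and let
\[
\cH~=~\{A\cup\{b\}\mid b\in B\}~\cup~\{B\cup\{a\}\mid a\in A\}.
\]
By symmetry we may assume that a given nest $X$ meets $A$. Then $\cT(\cH,X)$
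contains $(A\setminus X)\cup\{b\}$ for every $b\in B\setminus X$, so
$K\geq2^{n/2-\tau}$.

List first the links $(b,A\cup\{b\})$ and $(a,B\cup\{a\})$, which form a
matching. While no other link is early, a component is a single node or a
matched pair, and its frontier is covered by at most one member of $\cF$.
Afterwards, every late link joins a vertex of $A$ to a hyperedge containing
$A$, or a vertex of $B$ to a hyperedge containing $B$. So every frontier is
covered by taking one hyperedge of each kind that occurs in $\cF$.
\end{proof}

\begin{corollary}
Let $\tau$, $\gamma$ and $k\geq2$ be constants. One strongly polynomial
algorithm, given only $\cH$ and $\bc$, solves BPO for all hypergraphs that are
locally $(\tau,n^\gamma)$-bounded or have frontier width at most $k$. This
class is not contained in the class of locally $(\tau',n^{\gamma'})$-bounded
hypergraphs for any constants $\tau'$ and $\gamma'$.
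\end{corollary}

\begin{proof}
Run \textsc{Procedure SBVE} of \cite{Bor26} with $(\tau,n^\gamma)$-nests. If
it runs out of nests, apply \textsc{Procedure RPA} to the original instance.
The claims follow from \cite[Corollary 5]{Bor26} and from Theorems
\ref{t-main} and \ref{t-nonest}.
\end{proof}

\end{document}
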